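# A Computational Threshold for Outlier Detection by Nonconvex Penalized Smoothing Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Bondell and Shen (2018) detect outliers by minimizing a cubic smoothing spline criterion with a LASSO or SCAD penalty on case-specific mean shifts. We ask how many outliers can be present before the SCAD estimator becomes hard to compute. The design is equispaced, the tuning parameters are fixed in advance, and the number $m$ of observations per bandwidth lies between $n^\alpha$ and $n^{1-\alpha}$ for some $\alpha>0$. Under the exponential time hypothesis, finding the outliers flagged by a global minimizer takes superpolynomial time in the worst case once the permitted number of outliers grows faster than $m\log n$. If each design point is observed twice and $mn^\beta$ outliers are permitted, for any $\beta>0$, the problem is NP-hard. Conversely, suppose that the regression function is smooth and the errors are small relative to the threshold. Then the global minimizer can be computed in polynomial time when the number of outliers is at most a small multiple of $m$. Together these results locate the transition up to a logarithmic factor.

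## 1 Introduction

A common way to make a regression fit resistant to outliers is to give each observation its own mean shift and to penalize the shifts. A convex penalty leaves gross outliers with some influence, which led She and Owen (2011) to use nonconvex penalties in linear models. Mateos and Giannakis (2012) developed the mean shift approach for nonparametric regression. Kong, Bondell and Shen (2018), henceforth KBS, combined a cubic smoothing spline with the LASSO or the SCAD penalty of Fan and Li (2001), and proposed iterative thresholding as an efficient way to solve the resulting problem. Their formulation permits nearly $n/2$ outliers, and their simulations use 10% and 20%. They give no guarantee that the global minimum is reached under SCAD.

In this paper we determine, up to a logarithmic factor, how far such a guarantee can go. The relevant quantity is the number $m$ of observations in one bandwidth of the spline. With a smooth signal, small errors and at most a small multiple of $m$ outliers, a suitably started thresholding iteration converges geometrically to the global minimizer. When the permitted number of outliers grows faster than $m\log n$, no polynomial-time algorithm always finds it, unless the exponential time hypothesis fails. For the smoothing parameter in Theorem 1 of KBS, $m$ has order $n^{31/40}$.

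Hardness is known for robust linear regression (Bernholt, 2006), truncated quadratic regularization (Alexeev and Ward, 2010) and concave penalties (Chen et al., 2017). It is also known for constrained problems of pathwidth or treewidth two (Bienstock and Chen, 2024; Del Pia and Khajavirad, 2026). In those results the matrix is part of the input, and the reduction is free to design it. Here the matrix is the ordinary spline smoother on a regular grid with a prescribed smoothing parameter, so only the responses can carry the reduction.

The closest results on structured problems are positive. Saturated losses can be minimized in polynomial time in fixed parametric dimension (Lauer, 2018). Bhathena et al. (2024) solve quadratic problems with indicator variables on trees in quadratic time. Their method covers outlier removal in a scalar Gaussian hidden Markov model, the analogue of a first-derivative roughness penalty. For banded matrices there are approximation schemes (Gómez, Han and Lozano, 2024; Bienstock and Chen, 2024) and an exact algorithm whose cost depends on a margin parameter (Bhathena et al., 2026). To our knowledge, no hardness result was known for the univariate spline criterion.

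Section 2 describes the estimator and the computational tasks, and Section 3 states the results. Section 4 constructs the hard data sets. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Methodology

The observations follow the mean shift model
$$y_i=f_0(x_i)+\gamma_{0i}+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Observation $i$ is an outlier if $\gamma_{0i}\ne0$, and is clean otherwise. We consider the *simple design* $x_i=i/n$ and, for even $n$, the *duplicated design* $x_{2i-1}=x_{2i}=2i/n$. The KBS estimator $(\hat f,\hat\gamma)$ is a global minimizer of
$$\sum_{i=1}^n(y_i-f(x_i)-\gamma_i)^2+\sum_{i=1}^nP(\gamma_i,\kappa)+\lambda\int_0^1f''(x)^2dx \tag{2}$$
over $f\in H^2[0,1]$ and $\gamma\in\mathbb R^n$. It flags observation $i$ when $\hat\gamma_i\neq0$.

We take $P$ to be nonnegative and lower semicontinuous, with $P(0,1)=0$ and $P(\gamma,\kappa)=\kappa^2P(\gamma/\kappa,1)$. The function
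$$\rho(t)=\min_\gamma\{(t-\gamma)^2+P(\gamma,1)\}$$
is then continuous and at most $t^2$. Minimizing (2) over $\gamma$ leaves
$$F(f)=\kappa^2\sum_{i=1}^n\rho\Big(\frac{y_i-f(x_i)}{\kappa}\Big)+\lambda\int_0^1f''(x)^2dx. \tag{3}$$
The equivalent bandwidth of the spline is $h=(\lambda/n)^{1/4}$ (Silverman, 1984), and we put $m=nh$.

Given rational responses written in binary, we consider three tasks.

- **(T1)** Find the set flagged by some global minimizer.
- **(T2)** Find $\tilde f\in\mathbb Q^n$ with $n^{-1}\sum_i(\tilde f_i-\hat f(x_i))^2\le\kappa^2h$ for some global minimizer $\hat f$.
- **(T3)** Compute $\min F$ with error at most $\kappa^2n^{-v_n}$, for a prescribed sequence $v_n\to\infty$.

The tolerance in (T2) is generous. For $h=n^{-1/5}$ it is $\kappa^2n^{-1/5}$, whereas the usual mean squared error of the spline has order $n^{-4/5}$.

For SCAD, $P$ is twice the penalty of Fan and Li (2001), with rational parameter $a>2$. The minimizing shift is the SCAD threshold $\Theta(\cdot,\kappa)$ of the residual. This function is piecewise linear, vanishes on $[-\kappa,\kappa]$, and has Lipschitz constant $(a-1)/(a-2)$. With $H$ denoting the spline smoother matrix, we use the iteration
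$$\mathbf f^{(j+1)}=H\{\mathbf y-\Theta(\mathbf y-\mathbf f^{(j)},\kappa)\}. \tag{4}$$
To start it, split the data into consecutive blocks of between $\lceil m\rceil$ and $2\lceil m\rceil$ observations, and let $\mathbf f^{(0)}$ equal the median response on each block.

Iteration (4) is the thresholding procedure of She (2009) and She and Owen (2011) applied to (2). The version displayed by KBS has $(I-H)^{1/2}$ in place of $I-H$, and we do not analyze it separately. Our lower bounds apply to all algorithms.

## 3 Asymptotic Theories

We use the following conditions.

**(A1)** The loss $\rho$ is even and nondecreasing on $[0,\infty)$. It equals $t^2$ for $|t|\le1$ and a rational constant $\rho_\infty$ for $|t|\ge a$, where $a\ge1$.

**(A2)** The sequences $\lambda=\lambda_n>0$, $\kappa=\kappa_n>0$, $v_n$ and the outlier budget $s_n$ are rational and computable in time polynomial in $n$. For some $\alpha>0$ and all large $n$, $n^\alpha\le m\le n^{1-\alpha}$.

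**(A3)** Model (1) holds with at most $s_n$ outliers, with $\max_i|\epsilon_i|\le c_0\kappa$, and with $h\|f_0'\|_\infty+h^2\|f_0''\|_\infty\le c_0\kappa$.

Condition (A1) holds for SCAD, the minimax concave penalty and the $\ell_0$ penalty. It implies $P(\gamma,1)\ge2|\gamma|-\gamma^2$ and $\rho_\infty\le a^2$. Hence an observation is not flagged if its absolute residual is below $\kappa$, and is flagged if its absolute residual exceeds $a\kappa$.

Condition (A2) covers the classical choice $m\asymp n^{4/5}$. It also covers the KBS choice $\lambda/n\asymp n^{-9/10}$, for which $m\asymp n^{31/40}$.

For fixed $f_0\in C^2[0,1]$, standard normal errors and $\kappa\ge2c_0^{-1}\sqrt{\log n}$, the two inequalities in (A3) hold with probability at least $1-2/n$ for large $n$. Any response vector with at most $s_n$ nonzero entries satisfies (A3), with $f_0=0$ and $\epsilon=0$.

The exponential time hypothesis (ETH) asserts that for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$. Our main result is the following.

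**Theorem 1.** *Assume (A1), (A2) and ETH, and take either design. If $s_n/(m\log n)\to\infty$, then none of (T1)–(T3) can be solved in polynomial time on the class of response vectors with at most $s_n$ nonzero entries.*

With ties and somewhat more outliers, ETH is not needed.

**Theorem 2.** *Assume (A1) and (A2), and take the duplicated design. If $s_n\ge mn^\beta$ for some $\beta>0$ and all large $n$, then (T1), (T2) and the exact computation of $\min F$ are NP-hard on the same class.*

The next theorem shows how little these bounds leave open.

**Theorem 3.** *Take the SCAD penalty and either design, and assume (A2). There is $c_0>0$, depending only on $a$, such that the following hold under (A3) for all large $n$.*

*(a) If $s_n\le c_0m$, the global minimizer is unique, and iteration (4) satisfies*
$$\max_i|\mathbf f_i^{(j)}-\hat f(x_i)|\le2^{-j}\kappa.$$
*The minimizer can be computed exactly in polynomial time, so (T1)–(T3) can be solved in polynomial time.*

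*(b) If $s_n\le n/3$ and $0<\delta\le1$, a function with $F(f)\le\min F+\kappa^2\delta$ can be found in time polynomial in the input length and $1/\delta$.*

Part (a) matches Theorem 1 in the number of outliers, up to a logarithmic factor. With the KBS tuning, the $o(n^{3/5}/\log n)$ outliers allowed by their asymptotic theory fall on the tractable side, and any fixed positive fraction falls on the hard side. Part (b) matches Theorem 1 in accuracy. Every fixed power of $1/n$ is attainable in the objective value, whereas an exponent tending to infinity is not.

The lower bounds come from a reduction of PARTITION. We arrange short stretches of data on which the spline must choose between two lines. The interaction between two such choices decays exponentially with distance, which is the main obstacle to a reduction. We overcome it with two mirror-image chains whose interactions add up to one exact square. Without ties, a choice also changes the set of retained design points, and hence the smoother. Interleaving the two lines in Thue–Morse order reduces this effect to $\exp(-c\log^2n)$.

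Several ingredients are borrowed. Cancellation by Thue–Morse words goes back to Prouhet, and its commutator form appears in quantum dynamics (Khodjasteh and Lidar, 2005; Mori et al., 2021). Describing a spline through its values and slopes is the usual state space method (Wecker and Ansley, 1983). Forcing variables to agree through superincreasing weights is standard in knapsack reductions, and Lemma 1 is a Peierls-type argument. Theorem 3(a) follows the familiar pattern of a good initial estimate followed by local convergence (Fan, Xue and Zou, 2014). Theorem 3(b) is a grid dynamic program in the spirit of the approximation schemes cited above.

## 4 Hard Data Sets

An instance of PARTITION consists of positive integers $w_1,\dots,w_N$. It asks whether $\sum_kw_k\sigma_k=0$ for some $\sigma\in\{\pm1\}^N$.

We take $\kappa=1$, since the general case follows by scaling the responses. Let $B=\lceil5a\rceil$. We fix a small rational $\theta>0$, then a large integer $D\ge2/\theta$, and then take $n$ even and large, with $N\le n^{\alpha/2}$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $\rho$. Constants $C_*$ may also depend on $\theta$ and $D$.

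**Scale.** Put $d=\lceil Dm\rceil$ and $u=n(x-\bar x)/d$, where $\bar x$ is the mean design point. Put $\omega=d^3/m^4$, which is rational. The design is symmetric about $u=0$, and
$$\omega F(f)=\int f''(u)^2du+\omega\sum_i\rho(y_i-f(u_i)),\qquad \omega d\to D^4. \tag{5}$$

**Cells.** Place intervals $I_0,\dots,I_{8N+1}$ of length $\theta$ symmetrically about zero, separated by gaps of length one. Add a further unit gap at each end, and let $Z$ be the union of the cells and gaps.

In the left half, the cells $I_0,I_4,\dots,I_{4N}$ are *passive*. The others are *active* and form the triples $(I_{4k-3},I_{4k-2},I_{4k-1})$, $k=1,\dots,N$. Types in the right half are defined by reflection.

**Labels.** Call observations $2i-1$ and $2i$ a pair. Let $l_0=\lfloor\frac12\log_2d\rfloor$, and let $r$ be the multiple of $2^{l_0}$ nearest to $12/(\theta^3\omega)$. In each left cell, the first $r$ pairs and the last $r$ pairs in its interior form two clusters. Their weights and widths satisfy
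$$r\omega\to12/\theta^3,\qquad 2r/d\to24/(\theta^3D^4). \tag{6}$$

Define sign words by $\pi_0=(+)$ and $\pi_{l+1}=(\pi_l,-\pi_l)$. Label the observations of each cluster by consecutive copies of $\pi_{l_0+1}$. Each of its pairs receives one $+$ and one $-$. Reflect the labels to the right half.

**Responses.** Each cell carries an affine function $\ell_j$, which is zero if the cell is passive. The functions on active cells are chosen in Section 6.5, and satisfy
$$B/2\le|\ell_j|\le7B,\qquad|\ell_j'|\le7B\qquad\text{on }I_j. \tag{7}$$
The responses are as follows.

- A point of an active cell with label $\pm$ has response $\pm\ell_j(u_i)$.
- A point of a passive cell with label $+$, or a point outside $Z$, has response $0$.
- Every other point has response $n$, and is called *blocked*.

At most $C_*Nm$ responses are nonzero.

## 5 Discussion

The cost of computing the SCAD spline depends on the number of outliers relative to the number of observations in one bandwidth. The difficulty arises with a single covariate and a regular design, for every tuning sequence in (A2), and before any data-driven selection of $\lambda$ or $\kappa$.

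The lower bounds are worst-case statements about the estimator (2). They use finely specified responses for which very different fits have nearly equal objective values, and Theorem 3(b) explains why such near ties are needed. They do not show that typical noisy data are hard, or that no other estimator can perform well.

We have not settled the range between $m$ and $m\log n$, or whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$ for the simple design. Theorem 3(a) uses the continuity of the SCAD threshold, so the transition for the $\ell_0$ penalty may occur earlier.

## 6 Proofs

Unless indicated otherwise, vectors carry the maximum norm and matrices the induced norm. If $W$ is an interval of length at most $4$, and $u,u'\in W$ are at least $1/3$ apart, then the mean value theorem and the Cauchy–Schwarz inequality give
$$\sup_W(|g|+|g'|)\le C\{|g(u)|+|g(u')|+\|g''\|_{L^2(W)}\}. \tag{8}$$

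### 6.1 Localization

**Lemma 1.** *Divide an interval into finitely many consecutive windows $W$. Consider a functional $\sum_We_W(f)$ on $H^2$, where $e_W(f)\ge0$ depends only on $f|_W$. Let $\delta>0$ and $C_1\ge1$, and suppose that $e_W(f_*)\le\delta$ for all $W$.*

*Suppose also that, whenever $e_W(f)\le2\delta$, the value and slope of $f$ at either end of $W$ can be joined to those of $f_*$ at the other end by a function $g$ with $e_W(g)\le C_1\delta$. Then every minimizer $f$ satisfies $e_W(f)\le4C_1\delta$ for all $W$.*

*Proof.* Take a maximal run of windows with $e_W(f)>2\delta$. Let it contain $t$ windows and have total energy $e$. Replace $f$ by $f_*$ on the run, and use joining functions on the at most two adjacent windows. Minimality gives
$$e\le t\delta+2C_1\delta\le e/2+2C_1\delta.\qquad\square$$

### 6.2 Reduction to a choice of signs

Let $z$ assign a sign $z_j$ to each cell, with $z_j=+$ on passive cells. Let $S(z)$ consist of the points outside $Z$ and the points labelled $z_j$ in each $I_j$. Define
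$$Q_z(f)=\int f''^2+\omega\sum_{i\in S(z)}(y_i-f(u_i))^2,\qquad E(z)=\min_fQ_z(f).$$
The number $F_0=\omega\rho_\infty(n-|S(z)|)$ does not depend on $z$. Since $\rho(t)\le\min(t^2,\rho_\infty)$, we have $\omega F\le F_0+Q_z$ for every $z$.

**Lemma 2.** *Under (7), $\omega\min F=F_0+\min_zE(z)$. For each global minimizer $\hat f$ there is a minimizer $z$ of $E$ such that $|\hat f-z_j\ell_j|\le1/2$ on every cell and the flagged set is the complement of $S(z)$.*

*Proof.* We begin with a crude bound. Suppose $F(f)\le F(0)$, so that (5) is at most some $\Lambda_*=C_*N\ge1$. Every interval of length $\Lambda_*$ outside $Z$ then contains a design point with $|f|\le1$. Since $N=o(n/d)$, three consecutive such intervals fit next to $Z$. The first and third yield a point with $|f'|\le2$. The Cauchy–Schwarz inequality now gives
$$|f'|\le C_*N\le d,\qquad |f|\le C_*N^2\le n/2\qquad\text{on }Z.$$
In particular, the sublevel set is bounded in $H^2$, so a minimizer exists.

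For such $f$, every blocked point has loss $\rho_\infty$. Within a labelled pair of an active cell, the fitted values differ by at most $1$ and the responses differ by at least $B\ge2a+1$. At least one member of the pair therefore has loss $\rho_\infty$.

Form $\tilde F$ from (5) by deleting the blocked points and keeping only the smaller loss in each labelled pair of an active cell. Then $\omega F\le F_0+\tilde F$ everywhere, with equality when $F(f)\le F(0)$. Hence $\hat f$ also minimizes $\tilde F$.

Cut $Z$ at gap midpoints into windows containing two cells each. Cut the rest of the domain into windows of length between $1$ and $2$. Let $e_W$ be the part of $\tilde F$ belonging to $W$. Suppose that $e_W(f)\le\Lambda$, where $\Lambda\theta^3<1$.

- If $W\subset Z$, then $r\omega\ge\theta^{-3}$ shows that each of its cells has a point where $f$ is within $(\Lambda\theta^3)^{1/2}$ of $z_j\ell_j$, for some sign $z_j$. By (7) and (8), $|f|+|f'|\le C(\Lambda)$ on $W$. Thus $|f-z_j\ell_j|\le C(\Lambda)\theta$ throughout each cell.
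- If $W$ lies outside $Z$, the design points in any subinterval of length $\theta$ have total weight at least $\theta^{-3}$. The same argument gives $|f'|\le C(\Lambda)$ and $|f|\le C(\Lambda)\theta$ on $W$.

The constants $C(\Lambda)$ do not depend on $\theta$ or $D$.

Let $f_*$ equal $\ell_j$ on the cells and zero outside $Z$, with cubic Hermite interpolation on the gaps. Its loss terms in $\tilde F$ vanish, so $e_W(f_*)\le\delta$ for a constant $\delta=O(1)$.

To join $f$ to $f_*$, use $\chi f+(1-\chi)f_*$, where the smooth cutoff $\chi$ takes values in $[0,1]$ and varies on a unit interval. Inside $Z$, take that interval to be the middle gap of the window, which carries no loss terms. Outside $Z$, use $\rho(\chi f)\le\rho(f)$. The bounds above with $\Lambda=2\delta$ show that the joining function has energy $O(1)$.

Lemma 1 gives $e_W(\hat f)=O(1)$ for all $W$. For small $\theta$, it follows that $|\hat f-z_j\ell_j|\le1/2$ on the cells and $|\hat f|\le1/2$ outside $Z$. The absolute residuals are at most $1/2$ on $S(z)$ and exceed $a$ elsewhere, which identifies the flagged set. Finally,
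$$\omega F(\hat f)=F_0+Q_z(\hat f)\ge F_0+E(z)\ge F_0+\min E\ge\omega\min F,$$
so equality holds throughout. $\square$

### 6.3 A single cell

For a function $g$ on a cell, let $L$ and $R$ be its (value, slope) vectors at the left and right endpoints, and write $X(g)=(L,R)\in\mathbb R^4$. For each label, define
$$\|g\|_\pm^2=\int g''^2+\omega\sum_{i\text{ labelled }\pm}g(u_i)^2,$$
where the integral and the sum are restricted to the cell.

Let $G^\pm$ be the Gram matrix of the representers of the four coordinates of $X$ in this Hilbert space. It is positive definite, and
$$\min\{\|g\|_\pm^2:X(g)=X\}=X^T(G^\pm)^{-1}X.$$
Write $G_{RL}^\pm$ for its lower left $2\times2$ block.

**Lemma 3.** *For large $D$ and $n$, in every cell,*
$$\|G^\pm\|=O(\theta),\qquad G^\pm_{RL}=\frac{\theta^2}{12}\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(\theta^3),\qquad\|G^+-G^-\|\le\eta.$$
*Here $\eta=0$ for the duplicated design, and $\eta=\exp(-c\log^2n)$ for the simple design, with some $c=c(\alpha)>0$.*

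*Proof.* Take the cell to be $[0,\theta]$. First consider the squared norm
$$\int g''^2+\mu\{g(0)^2+g(\theta)^2\},\qquad\mu=12/\theta^3.$$
Let $\zeta_0,\zeta_1$ be the endpoint slopes minus $\{g(\theta)-g(0)\}/\theta$. Given $X(g)$, the minimum is attained by a cubic and equals
$$\mu\{g(0)^2+g(\theta)^2\}+\frac4\theta(\zeta_0^2+\zeta_0\zeta_1+\zeta_1^2).$$
In the coordinates $(g(0),g(\theta),\zeta_0,\zeta_1)$, the inverse of this form has diagonal blocks $\mu^{-1}I$ and $\frac\theta6\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Its Gram matrix in the original coordinates is therefore $O(\theta)$, with lower left block
$$\begin{pmatrix}0&(\mu\theta)^{-1}\\-(\mu\theta)^{-1}&2(\mu\theta^2)^{-1}-\theta/6\end{pmatrix}.$$
Our choice of $\mu$ makes the last entry zero.

For fixed $\theta$, this norm controls $\sup(|g|+|g'|)$. By (6), the ratio of $\|\cdot\|_\pm$ to it is uniformly as close to one as we wish once $D$ and $n$ are large. We take them large enough that the Gram matrices differ by at most $\theta^3$. This proves the first two assertions.

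In the duplicated design, the two labels occupy the same locations, so $G^+=G^-$. For the simple design, it suffices by reflection to treat a left cell.

Call $g$ a $\pm$-solution if it is a $C^2$ piecewise cubic whose third derivative jumps by $-\omega g(u_i)$ at the points labelled $\pm$, and nowhere else. Integration by parts gives $\langle g,f\rangle_\pm=\psi(g)^TX(f)$, where
$$\psi(g)=(g'''(0),-g''(0),-g'''(\theta),g''(\theta)).$$
Hence
$$X(g)=G^\pm\psi(g). \tag{9}$$
The map $\psi$ is injective on the four-dimensional space of solutions, and so is bijective.

The vector $(g,g',g'',g''')$ propagates linearly along the cell. Over one grid step, its transfer matrix is within $C_*/d$ of the identity. For $+$-solutions, let $\Phi_l$ and $\Psi_l$ be the transfer matrices across the words $\pi_l$ and $-\pi_l$. For $-$-solutions, the two matrices exchange roles. We have $\Phi_{l+1}=\Psi_l\Phi_l$ and $\Psi_{l+1}=\Phi_l\Psi_l$, so
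$$\Phi_{l+1}-\Psi_{l+1}=(\Psi_l-I)(\Phi_l-\Psi_l)-(\Phi_l-\Psi_l)(\Psi_l-I).$$
For $l\le l_0$, we have $\|\Psi_l-I\|\le C_*2^l/d\le C_*d^{-1/2}$. Therefore
$$\|\Phi_{l_0+1}-\Psi_{l_0+1}\|\le(C_*d^{-1/2})^{l_0+1}.$$

The cell contains at most $d$ copies of this word. The remaining factors in its transfer matrix are the same for both labels, and all partial products have norm at most $C_*$. By telescoping, the two transfer matrices across the cell differ by at most
$$\eta'=C_*d\,(C_*d^{-1/2})^{l_0+1}.$$

Given a unit vector $\psi$, take the $-$-solution $g^-$ with $\psi(g^-)=\psi$. Its four initial data are bounded, by (9). Let $g^+$ be the $+$-solution with the same initial data. Both $X(g^+)-X(g^-)$ and $\psi(g^+)-\psi$ are $O(\eta')$, so (9) gives $\|(G^+-G^-)\psi\|=O(\eta')$. Since $d\ge n^\alpha$ and $l_0+1\ge\frac12\log_2d$, the assertion follows. $\square$

### 6.4 The chain of cells

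Suppose a unit gap has boundary data $R=(b,t)^T$ on its left and $L=(b',t')^T$ on its right. Its least roughness is
$$12(b'-b)^2-12(b'-b)(t+t')+4(t^2+tt'+t'^2).$$
The cross term is $2L^TKR$, where
$$K=\begin{pmatrix}-12&-6\\6&2\end{pmatrix}.$$

Minimizing $Q_z$ over the region to the left of $I_0$ gives a nonnegative quadratic form in $L_0$. Its coefficients are $O(1)$, because we may take $f=0$ outside $Z$. The same holds at the right end.

Write $X=(L_j,R_j)_j$, and let $X^T\Gamma X$ be the sum of the forms for the inner gaps and the two ends. Then $\|\Gamma\|=O(1)$. Put $G^z=\operatorname{diag}(G_j^{z_j})$ and $Y^z=(z_jX(\ell_j))_j$. Since $\ell_j$ is affine, cell $j$ contributes $\|f-z_j\ell_j\|_{z_j}^2$ to $Q_z$. Consequently,
$$E(z)=\min_X\{(X-Y^z)^T(G^z)^{-1}(X-Y^z)+X^T\Gamma X\}=(Y^z)^T\Gamma(I+G^z\Gamma)^{-1}Y^z.$$

Define
$$G=\operatorname{diag}(G_j^+),\qquad M=\Gamma(I+G\Gamma)^{-1},\qquad\mathcal E(z)=(Y^z)^TMY^z.$$
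The matrix $M$ is symmetric and does not depend on the functions $\ell_j$. Lemma 3, (7) and the Neumann series give
$$\|M-\Gamma\|=O(\theta),\qquad|E(z)-\mathcal E(z)|\le CN\eta. \tag{10}$$

**Lemma 4.** *Let $1\le j\le4N+1$, let $Y$ vanish on cells $j,j+1,\dots$, and put $X=(I+G\Gamma)^{-1}Y$. Then $(X_l)_{l\ge j}$ is a fixed linear function of $R_{j-1}$, with operator norm $O(\theta)$. If $j\le4N$, then $R_j=T_jR_{j-1}$, where*
$$T_j=-\frac{\theta^2}{12}\left\{\begin{pmatrix}6&2\\12&6\end{pmatrix}+O(\theta)\right\}.$$

*Proof.* With subscripts denoting restriction to cells $j,j+1,\dots$, we have
$$(I+G_{\ge j}\Gamma_{\ge j})X_{\ge j}=-G_{\ge j}(KR_{j-1},0,0,\dots).$$
The Neumann series proves the first assertion. Applying it at $j$ and $j+1$ shows that the two components of $(\Gamma X)_j$ are $(K+O(\theta))R_{j-1}$ and $O(1)R_j$, where the error terms are fixed matrices. The equation for $R_j$ is thus
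$$(I+O(\theta))R_j=-(G_j^+)_{RL}(K+O(\theta))R_{j-1}.$$
Now substitute Lemma 3. $\square$

The positive matrix in Lemma 4 sends the direction $(1,t)$ to the direction $(1,\tau(t))$, where
$$\tau(t)=\frac{12+6t}{6+2t}.$$
It maps $[2,3]$ into $[2.4,2.5]$. Start with $\phi_0$ proportional to $(1,2)^T$, and define $\phi_j=T_j\phi_{j-1}$. For small $\theta$,
$$\phi_j=b_j(1,t_j)^T,\qquad t_j\in[2,3],\qquad-b_j/b_{j-1}\asymp\theta^2.$$
Normalize so that $b_{4N}=1$, and put $q_k=-1/b_{4k-1}>0$. Then $|b_j|\ge1$ for all $j$, and
$$q_{k+1}\ge2q_k,\qquad q_N=O(\theta^2),\qquad q_1\ge2^{-C_*N}. \tag{11}$$

Let $Y$ be supported on cells $0,\dots,j$, where $j\le4N$. We say that $Y$ *emits* $p$ if the $R_j$ component of $(I+G\Gamma)^{-1}Y$ is $p\phi_j$. By Lemma 4, this property persists when $j$ increases. Moreover, for any $V$ supported on later cells,
$$V^TMY=p\,\mathcal L_j(V),\qquad \mathcal L_j(V)=b_j\{L_{j+1}(V)^TK(1,t_j)^T+O(\theta)\|V\|_1\}. \tag{12}$$
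Here $\mathcal L_j$ is a fixed linear functional, and $L_{j+1}(V)$ is the left component of $V$ in cell $j+1$.

Let $\bar V$ denote the reflection of $V$, obtained by reversing the cells, exchanging their endpoints and negating the slopes. Reflection preserves the form $M$.

Since $(I+G\Gamma)^{-1}=I+O(\theta)$, there is a vector $Y^\circ$ that is supported on the component $R_{4N}$ and emits $1$. That component equals $\phi_{4N}+O(\theta)$. With $t=t_{4N}$, define
$$\nu=-(\bar Y^\circ)^TMY^\circ=12+12t+2t^2+O(\theta)\in[43,67].$$
If $Y$ and $V$ are supported on the left half and emit $p$ and $q$, then (12) and symmetry give
$$\bar V^TMY=p\,\bar V^TMY^\circ=p\,(\bar Y^\circ)^TMV=-\nu pq. \tag{13}$$

### 6.5 Choice of the lines

**Lemma 5.** *Let $1\le k\le N$ and $p\in[q_k,2q_k]$. There are affine functions on the $k$th triple whose boundary vector $Y_k(p)$ emits $p$ and satisfies $\mathcal L_{4k-4}(Y_k(p))=\nu p$. Their values and slopes at the left endpoints are*
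$$(1,\tau(t_{4k-4}))+O(\theta),\qquad(1,-3),\qquad-\frac p{q_k}(1,t_{4k-1})+O(\theta).$$

*Proof.* Give the three functions left endpoint data $(1,\xi)$, $(1,-3)$ and $U\in\mathbb R^2$. Put $t=t_{4k-4}$, and divide the condition on $\mathcal L_{4k-4}$ by $b_{4k-4}$. The requirements become three linear equations in $(\xi,U)$. Up to errors $O(\theta)$ in their coefficients and constant terms, these are
$$U=-\frac p{q_k}(1,t_{4k-1})^T,\qquad(6+2t)\xi-(12+6t)=\frac{\nu p}{b_{4k-4}}.$$
The last right side is $O(\theta^2)$ by (11), and $6+2t\ge10$. The exact system is therefore nonsingular, and its solution has the stated form. $\square$

Set
$$\Delta=q_1\Big/\sum_kw_k,\qquad p_k=q_k+\Delta w_k\in[q_k,2q_k].$$
On the $k$th left triple use the lines given by $BY_k(p_k)$. On its mirror image use those given by $B\overline{Y_k(q_k)}$. These lines satisfy (7).

All the quantities involved are rational. They are obtained from polynomially many matrix products and linear systems of polynomial size. The data can therefore be computed exactly, in time polynomial in $n$ and the length of the PARTITION instance.

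Call $z$ *aligned* if it is constant on every triple. In that case, write $\sigma_k$ and $\sigma_k'$ for its signs on the $k$th left triple and on its mirror image. Say that $z$ *encodes a partition* if it is aligned, $\sigma=\sigma'$ and $\sum_kw_k\sigma_k=0$.

**Lemma 6.** *There is a number $\mathcal E_0$, computable in polynomial time, such that $\mathcal E(z)=\mathcal E_0$ if $z$ encodes a partition, and $\mathcal E(z)\ge\mathcal E_0+\Delta^2$ otherwise.*

*Proof.* For $k<l$, (12) and Lemma 5 give $Y_l(p_l)^TMY_k(p_k)=\nu p_kp_l$. The same holds on the right with $q$ in place of $p$. Together with (13), this shows that every aligned $z$ satisfies the exact identity
$$\mathcal E(z)=\mathcal E_0+\nu B^2\Big(\sum_kp_k\sigma_k-\sum_kq_k\sigma_k'\Big)^2, \tag{14}$$
where $\mathcal E_0$ collects the diagonal corrections.

If $\sigma=\sigma'$, the bracket equals $\Delta\sum_kw_k\sigma_k$, which is either zero or at least $\Delta$ in absolute value. Otherwise, let $k$ be the largest index at which the signs differ. By (11), the absolute value of the bracket is at least
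$$2\Big(q_k-\sum_{l<k}q_l\Big)-\Delta\sum_lw_l\ge2q_1-q_1\ge\Delta.$$

It remains to treat signs that are not aligned. Passive cells separate the triples, so the only sign-dependent terms of $(Y^z)^T\Gamma Y^z$ are $2B^2J_jz_jz_{j+1}$, for neighbors within a triple. Up to errors $O(\theta)$, the two coefficients $J_j$ in a triple are
$$(1,-3)K(1,\xi)^T=-30-12\xi,\qquad-\frac p{q_k}(1,t_{4k-1})K(1,-3)^T=-\frac{6p}{q_k}.$$
Both coefficients are thus at most $-5$.

Aligning one triple therefore lowers $(Y^z)^T\Gamma Y^z$ by at least $20B^2$. It changes only a bounded number of coordinates, so by (10) it changes $(Y^z)^T(M-\Gamma)Y^z$ by $O(\theta)$. For small $\theta$, it lowers $\mathcal E$ by at least one. Aligning the triples in turn and using (14) gives $\mathcal E(z)\ge\mathcal E_0+1\ge\mathcal E_0+\Delta^2$. $\square$

### 6.6 Proofs of Theorems 1 and 2

Suppose that the error in (10) satisfies
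$$CN\eta\le\Delta^2/4. \tag{15}$$
If a partition exists, Lemma 6 shows that $\min E\le\mathcal E_0+\Delta^2/4$ and that every minimizer of $E$ encodes a partition. If none exists, then $\min E\ge\mathcal E_0+3\Delta^2/4$. By Lemma 2, each of the following outputs decides the instance.

- **The flagged set.** It determines a minimizer $z$ of $E$, and we check whether $z$ encodes a partition.
- **A solution of (T2).** Each cell contains at least $m$ observations, and the total squared error is at most $m$. The cell average of $\tilde f$ is therefore within $1$ of that of $\hat f$. On an active cell, $\hat f$ has the sign of $z_j\ell_j$ and absolute value at least $2$, so we again recover $z$.
- **The value $\min F$ to within $\Delta^2/5$.** Since $\omega\le1$ and $F_0$ is known, this separates the two cases.

For Theorem 2, $\eta=0$, so (15) always holds. Choose an even $n$, bounded by a polynomial in $N$, that is large enough for the lemmas and satisfies $N\le n^{\min(\alpha,\beta)/2}$ and $C_*Nm\le s_n$. PARTITION is NP-hard (Garey and Johnson, 1979), so Theorem 2 follows.

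For Theorem 1, we use a standard consequence of ETH. For some absolute constant $C$, PARTITION with $\sum_kw_k\le2^{CN}$ cannot be decided in time $2^{o(N)}$. Indeed, the sparsification lemma rules out time $2^{o(L)}$ for 3-SAT with $L$ variables and clauses in total (Impagliazzo, Paturi and Zane, 2001). The usual reduction to SUBSET SUM produces $2L$ integers of $L$ digits (Cormen et al., 2009, Section 34.5.5). Adding two integers converts this to PARTITION.

Let $C_*$ be the constant in the count of nonzero responses. Choose an integer sequence $N_n$, computable in polynomial time, that for large $n$ lies between one half of
$$\min\Big\{\frac{s_n}{C_*m},\ \sqrt{v_n}\log n,\ \log^{3/2}n\Big\}$$
and this minimum. Then $N_n/\log n\to\infty$.

Given an instance with $N$ large, take the least even $n$ with $N_n\ge N$. Since $N_{n-2}<N$, we have $\log n=o(N)$. Also $N\le\log^{3/2}n\le n^{\alpha/2}$, so the construction applies, and it has at most $s_n$ nonzero responses.

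By (11), $\Delta\ge2^{-C_*N}$ after enlarging the constant. The bound $N\le\log^{3/2}n$ and Lemma 3 then give (15). The bound $N\le\sqrt{v_n}\log n$ gives $n^{-v_n}\le\Delta^2/5$. A polynomial-time algorithm for any of (T1)–(T3) would thus decide the instance in time $n^{O(1)}=2^{o(N)}$, contradicting ETH. $\square$

### 6.7 Proof of Theorem 3

Again take $\kappa=1$. We begin with (b), whose proof also gives existence of a minimizer.

**Part (b).** In the coordinate $u=nx$, the roughness term is $m^4\int f''^2$. Suppose that
$$F(f)\le F(f_0)\le2c_0^2n+\rho_\infty n/3.$$
For small $c_0$, at least three clean observations have absolute residual below $a$, since otherwise $F(f)\ge(2n/3-2)\rho_\infty$. Two of them have distinct design points. Since $|f_0'|\le c_0/m$ in this coordinate, there is a point with $|f'|\le C$. Together with $\int f''^2\le Cn$, this gives
$$\|f'\|_\infty\le Cn,\qquad\|f-\operatorname{median}(\mathbf y)\|_\infty\le Cn^2.$$
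A minimizer therefore exists, and it is a natural cubic spline.

Round its values and slopes at the design points to multiples of $\xi=\delta n^{-4}$, taking $\delta$ rational without loss of generality. Use cubic Hermite interpolation between the points and linear extension beyond them. The second derivative changes by $O(\xi)$. Since $\rho$ is Lipschitz, $F$ changes by
$$O(n\xi+m^2n\xi+m^4n\xi^2)\le\delta.$$
There are polynomially many grid states at each design point, and the objective is a sum of terms involving consecutive states. A shortest path computation finds the best grid function.

**Part (a).** In the coordinate $u=x/h$,
$$F(f)/m=\int f''^2+m^{-1}\sum_i\rho(y_i-f(u_i)).$$
Split this into energies $e_W$ on windows of length between $1$ and $2$. By (A3), $e_W(f_0)\le Cc_0$.

Suppose $e_W(f)\le\Lambda$, where $c_0\le\Lambda<1/4$. Each outer third of $W$ contains at least $m/4$ clean observations, so one of them has absolute residual at most $2\sqrt\Lambda$. By (8),
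$$\sup_W(|f-f_0|+|f'-f_0'|)\le C\sqrt\Lambda.$$
The joining function $f_0+\chi(f-f_0)$ then has energy $O(\Lambda)$, because the outliers contribute at most $c_0\rho_\infty$. Lemma 1 with $f_*=f_0$ gives $e_W(\hat f)=O(c_0)$. For small $c_0$, every global minimizer therefore satisfies
$$\|\hat f-f_0\|_\infty\le1/8.$$

Choosing in each outer third a design point with smallest $|g|$, we also obtain from (8) that
$$\|g\|_\infty^2\le C\Big\{m^{-1}\sum_ig(u_i)^2+\int g''^2\Big\}.$$
The entries of $H$ are values of the reproducing kernel for $m$ times the form in braces. Hence $|H_{ij}|\le C/m$.

The fitted vector $\hat{\mathbf f}$ of a global minimizer is a fixed point of (4). On the ball of radius $1/4$ around it, every clean observation has absolute residual below one, so $\Theta$ vanishes at those coordinates. The map in (4) consequently has Lipschitz constant at most $Cs_n/m\le1/2$ on this ball, and maps the ball into itself.

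The fitted vector of any other global minimizer lies in the ball, which proves uniqueness. Each initial block has a clean majority, so $\mathbf f^{(0)}$ is within $Cc_0$ of $f_0$ and also lies in the ball. This proves the convergence bound.

Finally, fix the linear pieces of $\Theta$ in use at $\hat{\mathbf f}$. The fixed point equation becomes a rational linear system with matrix $I-A$, where $\|A\|\le1/2$. By Cramer's rule, the coordinates of $\hat{\mathbf f}$ have polynomial bit length, uniformly over the choice of pieces. The bit length of the iterates grows by at most a fixed polynomial amount per step. Polynomially many iterations, followed by continued fraction rounding, therefore recover $\hat{\mathbf f}$ exactly. $\square$
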